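\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\sS}{\mathsf S}
\newcommand{\sA}{\mathsf A}
\newcommand{\sY}{\mathsf Y}
\newcommand{\sE}{\mathsf E}
\newcommand{\sD}{\mathsf D}
\newcommand{\sF}{\mathsf F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\dbl}{d_{BL}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\rt}{\mathsf{right}}
\newcommand{\wrg}{\mathsf{wrong}}

\begin{document}

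\title{A Lipschitz Threshold for Partially Observed Risk-Sensitive\\ Mean-Field Games with Shared Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study finite-horizon, discrete-time, partially observed risk-sensitive mean-field games in which agents may use one another's observations. Saldi, Ba\c{s}ar and Raginsky showed that, under continuity and compactness assumptions, a mean-field equilibrium is approximately Nash against deviations based on local observations. We determine how far this extends to shared observations. For every modulus of continuity $\omega$ with $\omega(r)/r\to\infty$ as $r\to0$, we construct a game that satisfies their assumptions and whose transition kernel has modulus $\omega$ in the mean-field term. Its mean-field equilibrium flow is unique, but no sequence of Nash equilibria with vanishing error converges to it. The reason is that an agent can read its own hidden state from its effect on the population. Then, we show that the example is sharp: if the kernel is Lipschitz in the mean-field term, a vanishing random perturbation of any equilibrium policy is approximately Nash with shared observations. The perturbation cannot be omitted in general. Finally, for finite Lipschitz models, we prove that the worst-case Nash error with which a prescribed mean-field equilibrium can be approximated has exact order $N^{-1/3}$ in the number $N$ of agents.
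\end{abstract}

\noindent\textbf{Keywords:} Mean field games $\cdot$ partial observation $\cdot$ information structure $\cdot$ lower bounds.

\section{Introduction}\label{sec:intro}

Mean-field game theory goes back to \cite{HMC06} and \cite{LL07}. It replaces a game with many weakly coupled agents by the control problem of one agent facing a deterministic flow of measures. The resulting policy uses only the agent's own data, and it is an approximate Nash equilibrium when the number $N$ of agents is large. In the classical fully observed models, this remains true when the deviating agent knows the states of all the other agents \cite{HCM07,CD18}. The usual explanation is that the others are asymptotically independent of the deviator and their empirical distribution is predictable, so there is nothing useful to learn from them.

In this paper, we ask whether this property survives when an agent does not know its own state. We work in the discrete-time risk-sensitive model of Saldi, Ba\c{s}ar and Raginsky \cite{SBR20}. Their approximation theorem \cite[Theorem~4]{SBR20} covers deviations based on the deviator's own observations. In the risk-neutral predecessor \cite[Section~2]{SBR19}, the version in which all observations are available is mentioned and set aside on practical grounds. We show that there is also a mathematical obstruction. The hidden state of one agent changes the mean-field term by only $O(1/N)$, but $N$ agents respond to that change. The population can therefore serve the agent as a sensor for its own state.

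The strength of this effect is governed by the modulus of continuity $\omega_q$ of the transition kernel in the mean-field term, measured from the bounded Lipschitz metric to total variation. In \cite{SBR20}, it is only required that $\omega_q(r)\to0$ as $r\to0$. For a fixed finite horizon, and under the assumptions of that paper on the system components, we prove the following.
\begin{itemize}
\item[(i)] \emph{Every modulus weaker than Lipschitz admits a counterexample} (Theorem~\ref{thm:counter}). In the example, agents guess a hidden bit. Half of them are wrong in the unique mean-field equilibrium flow, while almost none is wrong in any approximate Nash equilibrium of the large game. Moreover, no profile of local policies has a small Nash error, even if the policies are asymmetric and depend on $N$.
\item[(ii)] \emph{A Lipschitz modulus is sufficient} (Theorem~\ref{thm:lip}). Let each agent follow the equilibrium policy, except that with probability $\eta_N$ it plays a random action sequence. If $\eta_N\to0$ and $N\eta_N\to\infty$, the Nash error tends to zero. The spaces may be Polish, and the equilibrium policy need not be deterministic or continuous.
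\item[(iii)] \emph{For finite Lipschitz models, the exponent is $1/3$} (Theorems~\ref{thm:rate} and~\ref{thm:example}). Every mean-field equilibrium can be approximated with Nash error $O(N^{-1/3})$, and there is one for which no profile does better. The unperturbed policy can have a Nash error bounded away from zero, even when the equilibrium flow is unique and the kernel is affine in the mean-field term.
\end{itemize}

In the literature on partially observed mean-field games, centralized deviations have been treated for linear models. In \cite{FC21}, the authors study major-minor LQG games and admit linear controls adapted to the observations of all agents. In \cite{CNW25}, centralized deviations are allowed in an indefinite linear-quadratic game. Nonlinear diffusions with individual partial observations are studied in \cite{SC19}. Appendix~\ref{app:hellinger} explains why, in our setting, nondegenerate Gaussian noise with a Lipschitz drift suppresses the effect studied here. Robustness to information about other players is also known for large games with independent types \cite{Kal04} and for fully observed risk-averse games in discrete time \cite{CJ23}. In both of these works, a player already knows its own type or state.

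Existing negative results on the mean-field approximation have other causes. In \cite{CF18}, the authors give a degenerate game with absorption, and hence with discontinuous data, whose mean-field solution is not approximately Nash. In \cite{YGH24}, the authors prove an $O(N^{-1/2})$ bound for finite, fully observed Lipschitz games with a fixed horizon, along with lower bounds in which fluctuations are amplified over a long horizon. Our examples have continuous data and end after three transitions. To our knowledge, neither the Lipschitz threshold nor the exponent $1/3$ has been obtained before.

Two ideas come from the study of privacy. The deviator in Theorem~\ref{thm:counter} makes itself recognizable in anonymous data, in the spirit of the active attacks of \cite{BDK07}. The randomly acting agents in Theorem~\ref{thm:lip} play the role of the privacy blanket of \cite{BBGN19}. Our setting differs in that the agents interact, the spaces are general, and the deviator chooses adaptively where to stand. Perturbed policies are due to Selten \cite{Sel75}, and are used for equilibrium selection in mean-field games in \cite{CDZ26}. In \cite{LP95}, noise makes a small player negligible by hiding it from those who could punish it. Here the noise hides an agent from itself.

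Section~\ref{sec:model} describes the finite game. The counterexample is stated in Section~\ref{sec:mfe} and proved in Section~\ref{sec:counter}. The result for Lipschitz coupling is stated in Section~\ref{sec:lip} and proved in Section~\ref{sec:lipproof}. Sections~\ref{sec:finite} and~\ref{sec:example} give the upper and lower bounds for finite models, and Section~\ref{sec:conc} contains concluding remarks.

\medskip
\noindent\textbf{Notation.} We write $\cP(\sS)$ for the Borel probability measures on a Polish space $(\sS,\rho)$, $\cL(X)$ for the law of $X$, and $\mu(f)=\int f\,d\mu$. The total variation distance is $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$. The bounded Lipschitz distance $\dbl(\mu,\nu)$ is the supremum of $|\mu(f)-\nu(f)|$ over $1$-Lipschitz $f$ with $|f|\le1$. Moving an atom of mass $1/N$ from $s$ to $s'$ changes a measure by at most $(\rho(s,s')\wedge2)/N$ in $\dbl$. In a \emph{maximal coupling}, two random elements differ with probability equal to the total variation distance between their laws. For stochastic kernels on Polish spaces, such couplings can be chosen measurably.

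\section{Finite Player Game Model}\label{sec:model}

\subsection{Dynamics and Costs}

The state space $(\sS,\rho)$, the action space $\sA$ and the observation space $\sY$ are Polish. At time $t\in\{0,\ldots,T\}$, Agent~$i\in\{1,\ldots,N\}$ has state $s_i(t)$, receives an observation $y_i(t)$, and takes an action $u_i(t)$. The mean-field term is $d_t=\frac1N\sum_i\delta_{s_i(t)}$. The initial states are independent with law $\kappa_0$. Given the past, observations and next states are drawn independently across agents according to
\[
y_i(t)\sim l(\,\cdot\,|s_i(t)),\qquad s_i(t+1)\sim q(\,\cdot\,|s_i(t),u_i(t),d_t).
\]
Fix a one-stage cost $m:\sS\times\sA\times\cP(\sS)\to[0,\infty)$, a risk factor $\lambda>0$ and a discount factor $\beta\in(0,1]$. Agent~$i$ minimizes
\[
W_i=\E\exp\Bigl(\lambda\sum_{t=0}^T\beta^tm(s_i(t),u_i(t),d_t)\Bigr).
\]
The coupling between the agents is measured by
\[
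\omega_q(r)=\sup\|q(\cdot|s,u,\mu)-q(\cdot|s,u,\nu)\|,\qquad
\omega_m(r)=\sup|m(s,u,\mu)-m(s,u,\nu)|,
\]
where the suprema run over all $s,u$ and all $\mu,\nu$ with $\dbl(\mu,\nu)\le r$. The following conditions are Assumptions~1 and~2(a) of \cite{SBR20}.

\begin{assumption}\label{as}\leavevmode
\begin{itemize}
\item[(a)] $m$ is bounded and continuous.
\item[(b)] $q$ is weakly continuous on $\sS\times\sA\times\cP(\sS)$.
\item[(c)] $l$ is continuous in total variation.
\item[(d)] The action space is compact.
\item[(e)] For some continuous $v:\sS\to[1,\infty)$ with compact sublevel sets and some $\alpha<\infty$, we have $\kappa_0(v)<\infty$ and $\int v\,dq(\cdot|s,u,\mu)\le\alpha v(s)$ for all $s,u,\mu$.
\item[(f)] Both $\omega_q(r)$ and $\omega_m(r)$ tend to $0$ with $r$.
\end{itemize}
\end{assumption}

We put $M=\exp(\lambda(T+1)\sup m)$, so that $1\le W_i\le M$. Passing from $W_i$ to $\lambda^{-1}\log W_i$ therefore changes the Nash errors below only by constant factors.

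\subsection{Local and Shared Policies}

Each agent randomizes with a private seed $\xi_i$. The seeds are uniform on $[0,1]$, and independent of one another and of the system noise. A seed can be split into several independent seeds when needed.

Under a \emph{local policy}, $u_i(t)$ is a measurable function of $\xi_i$ and $y_i(0),\ldots,y_i(t)$. The agent's past actions can be recomputed from these, so all the policies of \cite{SBR20} are local. Under a \emph{shared policy}, $u_i(t)$ is a measurable function of $\xi_i$, the observations of all agents up to time $t$, and the actions of the other agents before time $t$. No agent observes a state or the mean-field term directly. A \emph{profile} is an $N$-tuple $\bpi$ of shared policies.

\begin{definition}
The \emph{Nash error} of a profile $\bpi$ is
\[
\Gamma_N(\bpi)=\max_{i}\Bigl[W_i(\bpi)-\inf_{\sigma}W_i(\sigma,\bpi_{-i})\Bigr],
\]
where the infimum is over the shared policies of Agent~$i$. The profile is an \emph{$\varepsilon$-Nash equilibrium} if $\Gamma_N(\bpi)\le\varepsilon$.
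\end{definition}

The deviations in our lower bounds use only the observations of the other agents, and not their actions.

\section{Mean-Field Equilibria and Their Implementation}\label{sec:mfe}

Given a flow $\bmu=(\mu_t)_{t=0}^T$ in $\cP(\sS)$, consider a single agent whose transitions and costs use $\mu_t$ in place of $d_t$. Let $J_{\bmu}(\pi)$ be its cost under a local policy $\pi$.

\begin{definition}
A pair $(\pi^*,\bmu^*)$ is a \emph{mean-field equilibrium} if $\pi^*$ minimizes $J_{\bmu^*}$ and, under $\pi^*$ and $\bmu^*$, the state at each time $t$ has law $\mu_t^*$. We write $J^*=J_{\bmu^*}(\pi^*)$. A sequence of profiles $\bpi^{(N)}$ \emph{implements} $\bmu^*$ if
\[
\Gamma_N(\bpi^{(N)})\to0\quad\text{and}\quad\E\,\dbl(d_t,\mu_t^*)\to0\ \text{ for all }t\le T .
\]
\end{definition}

Existence of a mean-field equilibrium under Assumption~\ref{as} is the subject of \cite[Theorem~1]{SBR20}. There the state is augmented with the accumulated cost, and our flow is the marginal on $\sS$. The approximation theorem of \cite{SBR20} further assumes that $\pi^*$ is deterministic and continuous. All our examples have a constant equilibrium policy, so they satisfy this condition too.

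\begin{theorem}\label{thm:counter}
Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(r)\to0$ and $\omega(r)/r\to\infty$ as $r\to0$. Let $T\ge3$ and $b=e^{\lambda\beta^3}-1$. There exist a model with countable spaces that satisfies Assumption~\ref{as} with $\omega_q\le\omega$ and $\omega_m=0$, a state $\wrg$, and numbers $\varepsilon_N\to0$ such that the following hold.
\begin{itemize}
\item[(a)] There is exactly one mean-field equilibrium flow $\bmu^*$. It has a constant equilibrium policy, and $\mu_3^*(\wrg)=1/2$.
\item[(b)] The $N$-agent game has an $\varepsilon_N$-Nash equilibrium.
\item[(c)] Every profile satisfies $\E\,d_3(\wrg)\le(\Gamma_N+\varepsilon_N)/b$, and no sequence of profiles implements $\bmu^*$.
\item[(d)] If at least one agent uses a local policy, then $\Gamma_N\ge\frac b2(1-\omega(2/N))-\varepsilon_N$.
\end{itemize}
\end{theorem}

The proof, given in the next section, has three steps: (i) we introduce games in which each agent chooses a tag, receives a report on the population, and guesses its own hidden bit; (ii) we design rare reports that list the tags carrying the bit $+1$, and check that the kernel has modulus $\omega$; (iii) we show that, with high probability, one of the $N$ agents receives a list that reveals the deviator's bit.

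\section{Proof of Theorem~\ref{thm:counter}}\label{sec:counter}

We first describe a class of \emph{guessing games}, which is used again in Section~\ref{sec:example}. Let $\sE$ be a compact metric space of \emph{tags}, of diameter at most $1$, and let $\sY$ be a countable discrete space with a blank symbol. The action space is $\sA=\sE\times\{\pm1\}$, and the state space is the disjoint union
\[
\sS=\{\start\}\sqcup\sS_1\sqcup\sS_2\sqcup\{\rt,\wrg\},\qquad\sS_1=\{\pm1\}\times\sE,\quad\sS_2=\{\pm1\}\times\sY .
\]
The distance between $(\theta,e)$ and $(\theta,e')$ in $\sS_1$ is that between $e$ and $e'$. Any other two distinct states are at distance $1$. The remaining data are a \emph{report kernel} $R:\cP(\sS)\to\cP(\sY)$ and a \emph{tag cost} $c:\sE\times\cP(\sS)\to[0,1]$.

Every agent begins at $\start$. Under the action $(e,g)$ and the mean-field term $\mu$, it moves
\begin{itemize}
\item from $\start$ to $(\theta,e)\in\sS_1$, where $\theta$ is uniform on $\{\pm1\}$;
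\item from $(\theta,e')\in\sS_1$ to $(\theta,y)\in\sS_2$, where the report $y$ has law $R(\mu)$;
\item from $(\theta,y)\in\sS_2$ to $\rt$ if $g=\theta$, and to $\wrg$ otherwise;
\item from $\rt$ or $\wrg$ to $\rt$.
\end{itemize}
The observation is $y$ at $(\theta,y)\in\sS_2$ and is blank elsewhere. The cost $m$ equals $c(e,\mu)$ at $(\theta,e)\in\sS_1$, equals $1$ at $\wrg$, and vanishes elsewhere. If $R$ and $c$ are continuous, then Assumption~\ref{as}(a)--(d) holds. In particular, $l$ is locally constant.

Let $e_i$ be the tag that Agent~$i$ chooses at time $0$, $\theta_i$ its bit, and $g_i$ its guess at time $2$. Nothing is observed at time $0$. Hence, under any profile, $e_i$ is a function of $\xi_i$ alone, and the bits are independent of one another and of the seeds. We have
\begin{equation}\label{eq:guess}
W_i=\E\bigl[\exp(\lambda\beta c(e_i,d_1))\,(1+b\,1_{\{g_i\ne\theta_i\}})\bigr].
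\end{equation}
For a single agent facing a deterministic flow, the bit is independent of the seed and the report. Therefore
\begin{equation}\label{eq:guessmf}
\PP(g\ne\theta)=\tfrac12,\qquad J_{\bmu}(\pi)=\bigl(1+\tfrac b2\bigr)\,\E\exp(\lambda\beta c(e,\mu_1)).
\end{equation}

We now choose the data. For $j\ge1$, let $L_j=\inf\{\omega(r)/r:0<r\le2^{2-j}\}$. These numbers are positive, nondecreasing, and tend to infinity. Put $c_0=(L_1\wedge1)/16$ and
\[
\delta_1=\tfrac12,\qquad\delta_{j+1}=\max\Bigl\{\tfrac23\delta_j,\ \tfrac12\sqrt{L_1/L_{j+1}}\Bigr\},\qquad p_j=\frac{c_0\,2^{-j}}{\delta_j}.
\]
Then $\delta_j$ is nonincreasing and tends to zero, and
\begin{equation}\label{eq:param}
\frac{4c_0}{\delta_j^2}\le L_j,\qquad p_{j+1}\le\tfrac34p_j,\qquad\sum_jp_j\le4c_0<1 .
\end{equation}
Let $\sE=\{o\}\sqcup\bigsqcup_{j\ge1}\sE_j$, where $\sE_j$ has $4^j$ elements. Put $|o|=0$ and $|e|=\delta_j$ for $e\in\sE_j$, and let distinct tags $e,e'$ be at distance $|e|+|e'|$. This space is compact. The tag cost is $c(e,\mu)=|e|$.

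Let $\sY$ consist of all subsets of the sets $\sE_j$, with the empty set as the blank symbol. A report with law $R(\mu)$ is drawn as follows. With probability $1-\sum_jp_j$, it is empty. With probability $p_j$, level $j$ is selected, and each $e\in\sE_j$ is included independently with probability
\[
\min\{1,\ 2^j\mu(+1,e)\}.
\]
Here $\mu(+1,e)$ is the mass of the point $(+1,e)\in\sS_1$.

\begin{proposition}\label{prop:modulus}
This model satisfies Assumption~\ref{as}, with $\omega_q\le\omega$ and $\omega_m=0$.
\end{proposition}

\begin{proof}
Let $r=\dbl(\mu,\nu)\in(0,2]$ and $\Delta_j=\sum_{e\in\sE_j}|\mu(+1,e)-\nu(+1,e)|$. Define
\[
f(+1,e)=|e|\operatorname{sign}\bigl(\mu(+1,e)-\nu(+1,e)\bigr)
\]
and $f=0$ elsewhere. This function is $1$-Lipschitz and bounded by $1/2$, so $\sum_j\delta_j\Delta_j\le r$.

Let $k$ be the least positive integer with $2^{-k}\le r$. Then $r\le2^{2-k}$. We couple the two reports by using the same level and maximally coupling each inclusion. By \eqref{eq:param},
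\begin{align*}
\|R(\mu)-R(\nu)\|&\le\sum_{j\le k}p_j2^j\Delta_j+\sum_{j>k}p_j
\le\frac{c_0}{\delta_k^2}\sum_{j\le k}\delta_j\Delta_j+3p_k\\
&\le\frac{4c_0r}{\delta_k^2}\le L_kr\le\omega(r).
\end{align*}
The kernel $q$ depends on $\mu$ only through $R$, and $\omega$ is nondecreasing. Hence $\omega_q\le\omega$. The cost does not depend on $\mu$.

It remains to check (e). Let $v(\theta,y)=1+j$ when $y$ is a nonempty subset of $\sE_j$, and let $v=1$ at all other states. This function is continuous, has compact sublevel sets, and satisfies (e) with $\alpha=1+\sum_jjp_j$.
\end{proof}

\begin{proposition}\label{prop:attack}
There are numbers $\varepsilon_N\to0$ such that each agent has a shared policy whose cost is at most $1+\varepsilon_N$, whatever shared policies the other agents use.
\end{proposition}

\begin{proof}
Choose $j\ge1$ with $2^{j-1}\le N\le2^j$. Agent~$i$ picks $e_i$ uniformly from $\sE_j$. It guesses $+1$ if $e_i$ belongs to at least one of the $N$ reports, and $-1$ otherwise.

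Suppose $\theta_i=+1$. Then $d_1(+1,e_i)\ge1/N\ge2^{-j}$, so every report of level $j$ contains $e_i$. The guess is wrong only if level $j$ is selected for no agent. This has probability $(1-p_j)^N\le\exp(-c_0/(2\delta_j))$.

Suppose $\theta_i=-1$. Then the guess is wrong only if another agent has the tag $e_i$. Since the tags are independent, this has probability at most $N4^{-j}\le2^{-j}$.

By \eqref{eq:guess}, we may take
\[
1+\varepsilon_N=\exp(\lambda\beta\delta_j)\bigl(1+b\exp(-c_0/(2\delta_j))+b\,2^{-j}\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
(a) By \eqref{eq:guessmf}, for any flow, a policy is optimal exactly when it chooses the tag $o$ almost surely. Thus, in equilibrium, $\mu_1^*$ is uniform on $\{(\pm1,o)\}$, the report is empty, and $\mu_3^*$ is uniform on $\{\rt,\wrg\}$. This determines the flow. The constant action $(o,+1)$ generates it and is optimal.

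(b) All costs are at least $1$. It suffices to let every agent use the policy of Proposition~\ref{prop:attack}.

(c) By \eqref{eq:guess} and Proposition~\ref{prop:attack}, every agent satisfies
\[
1+b\,\PP(g_i\ne\theta_i)\le W_i\le1+\varepsilon_N+\Gamma_N .
\]
Averaging over $i$ gives the stated bound. The indicator of $\wrg$ is $1$-Lipschitz, so $\Gamma_N\to0$ forces $\liminf_N\E\,\dbl(d_3,\mu_3^*)\ge1/2$.

(d) Suppose Agent~$i$ uses a local policy. Condition on all the seeds and on the bits of the other agents. The two values of $\theta_i$ give values of $d_1$ within distance $2/N$. The two corresponding laws of $y_i(2)$ are within $\omega(2/N)$ in total variation. Since $g_i$ is now a function of $y_i(2)$, we get $\PP(g_i\ne\theta_i)\ge(1-\omega(2/N))/2$. The inequality in the proof of (c) gives the claim.
\end{proof}

\begin{remark}
For a H\"older modulus $\omega(r)=r^\gamma$ with $0<\gamma<1$, the example fits in a Euclidean space. In this case $\delta_j=a^{j-1}/2$ with $a=\max\{2/3,2^{(\gamma-1)/2}\}$. Choose an integer $k$ with $a4^{1/k}<1$. In $\mathbb R^{k}\times\mathbb R$, put $o$ at the origin and place $\sE_j$ on the grid $2\delta_j\{1,\ldots,\lceil4^{j/k}\rceil\}^k$ at height $2\delta_j/(1-a)$. Then place the two copies of $\sE$ and the remaining states in distinct parallel hyperplanes of $\mathbb R^{k+2}$, at integer heights. The Euclidean metric gives the same topology and dominates $\rho$. It can only increase $\dbl$, so the proof is unchanged.
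\end{remark}

\section{Approximate Nash Equilibria under Lipschitz Coupling}\label{sec:lip}

The deviator in Theorem~\ref{thm:counter} succeeds because it can take an action that no other agent takes, and because the kernel separates that action from very close ones. We now show that a Lipschitz kernel cannot do so. A small proportion of randomly acting agents then conceals every deviation.

Fix a mean-field equilibrium $(\pi^*,\bmu^*)$, a countable dense set $\sD\subset\sA$, and a probability measure $\zeta$ that charges every point of $\sD^{T+1}$. We identify $a=(a_0,\ldots,a_T)\in\sD^{T+1}$ with the \emph{blind policy} that plays $a_t$ at time $t$ regardless of the observations. For $\eta\in(0,1)$, let $\pi^\eta$ be the following local policy. With probability $1-\eta$, it follows $\pi^*$ throughout. With probability $\eta$, it follows a blind policy drawn from $\zeta$.

\begin{theorem}\label{thm:lip}
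Let Assumption~\ref{as} hold. Suppose that $\omega_q(r)\le Lr$ for some $L<\infty$ and all $r$, or that $\sA$ is finite. If $\eta_N\to0$ and $N\eta_N\to\infty$, then the profiles $(\pi^{\eta_N},\ldots,\pi^{\eta_N})$ implement $\bmu^*$.
\end{theorem}

For a concave modulus $\omega$, the ratio $\omega(r)/r$ is nonincreasing, so it is either bounded or tends to infinity as $r\to0$. Theorems~\ref{thm:counter} and~\ref{thm:lip} therefore give the following characterization.

\begin{corollary}
Let $T\ge3$, and let $\omega:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and concave, with $\omega(0)=0$. The following are equivalent.
\begin{itemize}
\item[(a)] In every model satisfying Assumption~\ref{as} and $\omega_q\le\omega$, every mean-field equilibrium flow can be implemented.
\item[(b)] $\sup_{r>0}\omega(r)/r<\infty$.
\end{itemize}
\end{corollary}

The proof of Theorem~\ref{thm:lip} proceeds as follows: (i) we couple the agents with independent copies; (ii) we use the Lipschitz condition to restrict the deviator to finitely many actions, uniformly in $N$; (iii) by dynamic programming, we bound the gain of an adaptive deviator by what a blind agent could learn about its own trajectory; (iv) we show that a blind agent learns little when many others use the same action sequence.

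\begin{remark}
The perturbation cannot be omitted, as Theorem~\ref{thm:example}(a) will show. Appendix~\ref{app:hellinger} gives a condition on the Hellinger distance under which $\pi^*$ itself suffices.
\end{remark}

\section{Proof of Theorem~\ref{thm:lip}}\label{sec:lipproof}

Put $r_t=\dbl(d_t,\mu_t^*)$. For $n\le N$, define
\[
\cE(N,n)=\sup\ \E\sum_{t=0}^T\bigl[r_t+\omega_q(r_t)+\omega_m(r_t)\bigr],
\]
where the supremum is over profiles in which all but at most $n$ agents use $\pi^*$. This quantity is bounded uniformly in $N$ and $n$. The first lemma is a version of the usual coupling proof of propagation of chaos \cite{Szn91}.

\begin{lemma}\label{lem:chaos}
Let Assumption~\ref{as} hold.
\begin{itemize}
\item[(a)] In any such profile, the agents with local policies can be coupled with mutually independent copies, which use the same policies and face the flow $\bmu^*$. The trajectory of each such agent differs from that of its copy with probability at most $\cE(N,n)$.
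\item[(b)] $\cE(N,n)\to0$ as $N\to\infty$ and $n/N\to0$.
\item[(c)] If $\sS$ is finite and $\omega_q(r),\omega_m(r)\le Lr$, then $\cE(N,n)\le C(n/N+N^{-1/2})$, where $C$ depends only on the model.
\end{itemize}
\end{lemma}

\begin{proof}
Give each copy the seed and the initial state of its agent. While the two trajectories agree, give them the same observation and couple their next states maximally. After they separate, let them move independently. Given the past, different pairs move independently. The transition law of a copy depends only on its own past, so the copies are independent. A pair separates in the transition from $t$ to $t+1$ with probability at most $\E\,\omega_q(r_t)$. This proves (a).

Take the copies of $N-n$ agents that use $\pi^*$, and add $n$ independent samples from $\mu_t^*$. At time $t$, this gives the empirical measure $\bar d_t$ of $N$ independent samples from $\mu_t^*$. The number $h_N=\max_t\E\,\dbl(\bar d_t,\mu_t^*)$ tends to zero by the law of large numbers for empirical measures \cite[Theorem~11.4.1]{Dud02}. For finite $\sS$, it is at most $\sqrt{|\sS|/N}$. Counting the atoms in which $d_t$ and $\bar d_t$ differ, we obtain
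\[
\E\,r_t\le h_N+\frac{2n}N+2\sum_{k<t}\E\,\omega_q(r_k).
\]
The moduli are bounded and vanish at zero, so (b) and (c) follow by induction on $t$.
\end{proof}

Let $X_i$ and $U_i$ be the state and action sequences of Agent~$i$, and let $Z_i^t=(y_i(0),\ldots,y_i(t))$. For $x=(s_0,\ldots,s_T)$ and $a\in\sA^{T+1}$, put
\[
G(x,a)=\exp\Bigl(\lambda\sum_{t=0}^T\beta^tm(s_t,a_t,\mu_t^*)\Bigr).
\]
By the mean value theorem, the profiles in Lemma~\ref{lem:chaos} satisfy
\begin{equation}\label{eq:freeze}
|W_1-\E\,G(X_1,U_1)|\le\lambda M\cE(N,n).
\end{equation}
If Agent~$1$ uses a local policy $\pi$, then part (a) also gives
\begin{equation}\label{eq:local}
|W_1-J_{\bmu^*}(\pi)|\le(1+\lambda)M\cE(N,n).
\end{equation}

The next result is the only place where the Lipschitz hypothesis of Theorem~\ref{thm:lip} is used. Its proof is in Appendix~\ref{app:finite}.

\begin{proposition}\label{prop:finite}
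Under the hypotheses of Theorem~\ref{thm:lip}, for every $\varepsilon>0$ there is a finite set $\sF\subset\sD$ with the following property. For every $N$, all local policies of Agents $2,\ldots,N$, and every shared policy $\sigma$ of Agent~$1$, some shared policy with values in $\sF$ costs at most $\varepsilon$ more than $\sigma$.
\end{proposition}

Fix a finite set $\sF\subset\sD$. For $a\in\sF^{T+1}$, write $a^t=(a_0,\ldots,a_t)$, and let $\bar\E^a$ denote expectation for a single agent that plays $a$ against $\bmu^*$. The law of its states and observations up to time $t+1$ depends only on $a^t$. Define, backward in time,
\begin{align*}
Q_T(z,a)&=\bar\E^a[G(X,a)\,|\,Z^T=z],\\
V_t(z,a^{t-1})&=\min_{a_t\in\sF}Q_t(z,a^t),\\
Q_t(z,a^t)&=\bar\E^a[V_{t+1}(Z^{t+1},a^t)\,|\,Z^t=z],\qquad t<T,
\end{align*}
using Borel versions with values in $[0,M]$. Define also
\begin{align*}
\phi_{a,T}(x,z)&=G(x,a)-Q_T(z,a),\\
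\phi_{a,t}(x,z)&=\int V_{t+1}((z,y),a^t)\,l(dy|s_{t+1})-Q_t(z,a^t),\qquad t<T .
\end{align*}
Then
\begin{equation}\label{eq:centered}
|\phi_{a,t}|\le M,\qquad\bar\E^a[\phi_{a,t}(X,Z^t)\,|\,Z^t]=0 .
\end{equation}

A \emph{configuration} $\tau$ assigns to each of Agents $2,\ldots,N$ either $\pi^*$ or a blind policy. Let $n(\tau)$ be one plus the number of blind agents in $\tau$, and let $K_a(\tau)$ be one plus the number that are assigned $a$. We measure what Agent~$1$ can learn while playing $a$ by
\[
I_{a,t}(\tau)=\sup_\psi\bigl|\E^{(a,\tau)}[\psi\,\phi_{a,t}(X_1,Z_1^t)]\bigr| .
\]
Here $\psi$ ranges over the $[0,1]$-valued measurable functions of all observations up to time $t$ and the actions of Agents $2,\ldots,N$ before time $t$.

\begin{proposition}\label{prop:verify}
For every configuration $\tau$ and every shared policy $\sigma$ with values in $\sF$,
\[
W_1(\sigma,\tau)\ge J^*-\lambda M\cE(N,n(\tau))-\sum_{a\in\sF^{T+1}}\sum_{t=0}^TI_{a,t}(\tau).
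\]
\end{proposition}

\begin{proof}
By conditioning on $\xi_1$, we may assume that $\sigma$ is deterministic. Evaluate $V_t$ and $Q_t$ along the trajectory of Agent~$1$, and set $V_{T+1}=G(X_1,U_1)$. Then
\begin{equation}\label{eq:telescope}
G(X_1,U_1)=V_0+\sum_{t=0}^T(Q_t-V_t)+\sum_{t=0}^T(V_{t+1}-Q_t).
\end{equation}
The first sum is nonnegative. Integrating out $y_1(t+1)$ when $t<T$, we see that the $t$-th term of the second sum has expectation
\[
\sum_{a^t\in\sF^{t+1}}\E^{(\sigma,\tau)}\bigl[1_{\{U_1^t=a^t\}}\,\phi_{a,t}(X_1,Z_1^t)\bigr],
\]
where $a$ is any extension of $a^t$.

Let $\psi$ be the indicator that $\sigma$, applied to the shared history, prescribes $a_0,\ldots,a_t$ at times $0,\ldots,t$. Construct the games under $(\sigma,\tau)$ and $(a,\tau)$ from the same seeds and noise variables. They agree until $\sigma$ first prescribes an action different from that of $a$. Hence $\psi$ takes the same value in both games. On $\{\psi=1\}$, so does $\phi_{a,t}(X_1,Z_1^t)$, which involves no state after time $t+1$. The summand above therefore equals $\E^{(a,\tau)}[\psi\,\phi_{a,t}]$, and
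\[
\E^{(\sigma,\tau)}G(X_1,U_1)\ge\E\,V_0-\sum_{a,t}I_{a,t}(\tau).
\]

Now apply the same computation to a single agent that faces $\bmu^*$ and always chooses the first minimizer of $Q_t$ in a fixed ordering of $\sF$. The first sum in \eqref{eq:telescope} vanishes. The second has mean zero by \eqref{eq:centered}, because $\psi$ is now a function of $Z^t$. The law of the initial observation is the same as in the game, so this local policy has cost $\E\,V_0$. Thus $\E\,V_0\ge J^*$, and \eqref{eq:freeze} completes the proof.
\end{proof}

The next proposition is the main step. Agents with the same blind policy affect the rest of the population only through the unordered collection of their trajectories. Their observations may all be distinct, but many of them have nearly the same posterior, and these can be exchanged.

\begin{proposition}\label{prop:anon}
For each $a$ and $t$, there are numbers $\gamma_K\to0$ such that, for every $N$, every configuration $\tau$, and every $K\le K_a(\tau)$,
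\[
I_{a,t}(\tau)\le\gamma_K+2MK\,\cE(N,n(\tau)).
\]
\end{proposition}

\begin{proof}
Write $\phi=\phi_{a,t}$ and $Z_i=Z_i^t$. Relabel so that Agents $1,\ldots,K$ play $a$, and let $O$ collect the states, observations and actions of the remaining agents. Any admissible $\psi$ is a function of $(Z_1,\ldots,Z_K,O)$.

The first $K$ agents ignore their observations. Hence $(Z_1,\ldots,Z_K)$ and $O$ are conditionally independent given $(X_1,\ldots,X_K)$. The law of $(X_1,\ldots,X_K,O)$ is also invariant under permutations of the $X_i$. By averaging over these permutations, we may choose a conditional law of $O$ that is a symmetric function of $(x_1,\ldots,x_K)$. Integrating $\psi$ against it gives
\[
\E[\psi\,\phi(X_1,Z_1)]=\E[\bar\psi(X_1,\ldots,X_K;Z_1,\ldots,Z_K)\,\phi(X_1,Z_1)],
\]
where $\bar\psi$ takes values in $[0,1]$ and is symmetric in its first $K$ arguments. By Lemma~\ref{lem:chaos}(a), replacing the $K$ pairs $(X_i,Z_i)$ by their independent copies changes the right-hand side by at most $2MK\cE(N,n(\tau))$. From now on, the pairs are these copies.

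Let $(s^{(k)})$ be dense in $\sS$, and put $\nu=\sum_{k\ge1}2^{-k}l(\cdot|s^{(k)})$. By Assumption~\ref{as}(c), $l(\cdot|s)\ll\nu$ for every $s$. Therefore $\cL(X_1,Z_1)\ll\cL(X_1)\otimes\nu^{\otimes(t+1)}$, and the conditional laws $P_z=\cL(X_1|Z_1=z)$ can be chosen with jointly measurable densities with respect to $\cL(X_1)$. The space $L^1(\cL(X_1))$ is separable. Given $\varepsilon>0$, we can thus partition $\sY^{t+1}$ into countably many Borel cells such that $\|P_z-P_{z'}\|\le\varepsilon$ whenever $z$ and $z'$ lie in the same cell.

Condition on $Z=(Z_1,\ldots,Z_K)$. The $X_j$ are then independent with laws $P_{Z_j}$. Let $H$ be the set of $j\le K$ for which $Z_j$ lies in the cell of $Z_1$, and let $f=\phi(\cdot,Z_1)$. By \eqref{eq:centered}, $P_{Z_1}(f)=0$, and so $|P_{Z_j}(f)|\le2M\varepsilon$ for $j\in H$. For such $j$, exchanging $X_1$ and $X_j$ leaves $\bar\psi$ unchanged, and changes the conditional law of $(X_1,\ldots,X_K)$ by at most $2\varepsilon$ in total variation. Hence
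\[
\bigl|\E[\bar\psi f(X_1)|Z]-\E[\bar\psi f(X_j)|Z]\bigr|\le4M\varepsilon .
\]
Averaging over $j\in H$ and using conditional independence, we obtain
\[
\bigl|\E[\bar\psi f(X_1)|Z]\bigr|\le4M\varepsilon+\E\Bigl[\,\Bigl|\frac1{|H|}\sum_{j\in H}f(X_j)\Bigr|\ \Big|\,Z\Bigr]\le M\bigl(6\varepsilon+|H|^{-1/2}\bigr).
\]
Almost surely, the cell of $Z_1$ has positive probability. Thus $\E|H|^{-1/2}\to0$ as $K\to\infty$, for each fixed $\varepsilon$. The law of $|H|$ does not depend on $N$, $\tau$ or $\psi$, so we may take $\gamma_K=M\inf_{\varepsilon>0}(6\varepsilon+\E|H|^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
By symmetry, it suffices to consider Agent~$1$. The initial randomization of the other agents produces a random configuration $\tau$ with $\E\,n(\tau)\le1+N\eta_N$. By Lemma~\ref{lem:chaos}(b), the number $\bar\cE_N=\E\,\cE(N,n(\tau))$ tends to zero. This gives $\E\,r_t\le\bar\cE_N\to0$. By \eqref{eq:local},
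\begin{equation}\label{eq:upper}
W_1(\pi^{\eta_N},\ldots,\pi^{\eta_N})\le J^*+M\eta_N+(1+\lambda)M\bar\cE_N .
\end{equation}
Given $\varepsilon>0$, take $\sF$ from Proposition~\ref{prop:finite}. Averaging Proposition~\ref{prop:verify} over $\tau$ gives
\begin{equation}\label{eq:lower}
\inf_\sigma W_1(\sigma,\pi^{\eta_N},\ldots,\pi^{\eta_N})\ge J^*-\varepsilon-\lambda M\bar\cE_N-\sum_{a,t}\E\,I_{a,t}(\tau).
\end{equation}
The number of terms in the sum does not depend on $N$. For fixed $K$, Proposition~\ref{prop:anon} yields
\[
\E\,I_{a,t}(\tau)\le\gamma_K+2MK\bar\cE_N+M\,\PP(K_a(\tau)<K).
\]
The variable $K_a(\tau)-1$ is binomial with mean $(N-1)\eta_N\zeta(a)\to\infty$. Letting $N\to\infty$ and then $K\to\infty$, we find that $\E\,I_{a,t}(\tau)\to0$. Hence $\limsup_N\Gamma_N\le\varepsilon$, and $\varepsilon$ was arbitrary.
\end{proof}

\section{Finite Models}\label{sec:finite}

We call a model \emph{finite Lipschitz} if $\sS$, $\sA$ and $\sY$ are finite and $\omega_q(r),\omega_m(r)\le Lr$ for some $L$. Such a model satisfies Assumption~\ref{as}. By \eqref{eq:local} and Lemma~\ref{lem:chaos}(c), a \emph{local} deviation from $(\pi^*,\ldots,\pi^*)$ gains only $O(N^{-1/2})$. For shared deviations, we have the following bound.

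\begin{theorem}\label{thm:rate}
Let $(\pi^*,\bmu^*)$ be a mean-field equilibrium of a finite Lipschitz model, and let $\zeta$ be uniform on $\sA^{T+1}$. There is a constant $C$, depending only on the model (including $T$ and $\lambda$), such that for all $N$ and $\eta\in(0,1)$, the profile $(\pi^\eta,\ldots,\pi^\eta)$ satisfies
\[
\Gamma_N+\max_t\E\,\dbl(d_t,\mu_t^*)\le C\bigl(\eta+(N\eta)^{-1/2}\bigr).
\]
In particular, the choice $\eta=N^{-1/3}$ implements $\bmu^*$ with $\Gamma_N=O(N^{-1/3})$.
\end{theorem}

\begin{proof}
Take $\sF=\sA$, so that \eqref{eq:upper} holds and \eqref{eq:lower} holds with $\varepsilon=0$. Lemma~\ref{lem:chaos}(c) gives $\bar\cE_N\le C(\eta+N^{-1/2})$. It remains to sharpen the bound on $I_{a,t}(\tau)$.

We use the notation of the first paragraph of the proof of Proposition~\ref{prop:anon}, with $K=K_a(\tau)$, and work in the interacting system. The pairs $(X_i,Z_i)$, $i\le K$, are exchangeable given $O$. Hence, given $(Z_1,\ldots,Z_K,O)$, the trajectories $X_1$ and $X_j$ have the same law whenever $Z_j=Z_1$. Let $A_i$ be the average of $\phi(X_j,Z_j)$ over those $j\le K$ with $Z_j=Z_i$. Then $\E[\psi\,\phi(X_1,Z_1)]=\E[\psi A_1]$. Using exchangeability again,
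\[
I_{a,t}(\tau)\le\E|A_1|=\frac1K\,\E\sum_{i\le K}|A_i|=\sum_{z\in\sY^{t+1}}\E\Bigl|\frac1K\sum_{j\le K}1_{\{Z_j=z\}}\phi(X_j,Z_j)\Bigr| .
\]
Replacing a pair by its copy changes the corresponding summand by at most $2M\cE(N,n(\tau))$ in mean. For the copies, the summands are independent, bounded by $M$, and centered by \eqref{eq:centered}. Therefore
\[
I_{a,t}(\tau)\le M|\sY|^{T+1}\bigl(K_a(\tau)^{-1/2}+2\cE(N,n(\tau))\bigr).
\]
If $B$ is binomial with parameters $N-1$ and $p$, then $\E(1+B)^{-1}\le1/(Np)$. By Jensen's inequality, $\E\,K_a(\tau)^{-1/2}\le(N\eta\zeta(a))^{-1/2}$. The result now follows from \eqref{eq:upper} and \eqref{eq:lower}.
\end{proof}

\section{An Example}\label{sec:example}

In this section, we show that the perturbation is needed and that the exponent $1/3$ cannot be improved. Both facts already hold for pairwise interactions.

\begin{theorem}\label{thm:example}
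Let $T\ge3$ and $b=e^{\lambda\beta^3}-1$. There are two finite Lipschitz models, each with $13$ states and with $q$ and $m$ affine in the mean-field term, that have the following properties.
\begin{itemize}
\item[(a)] The first has a unique mean-field equilibrium flow, and every equilibrium policy $\pi^*$ satisfies $\Gamma_N(\pi^*,\ldots,\pi^*)\ge b/8$ for all $N$.
\item[(b)] The second has a mean-field equilibrium flow $\bmu^*$ such that, for all $N$, every profile of shared policies with $\E\,\dbl(d_1,\mu_1^*)\le1/2$ satisfies
\[
\Gamma_N\ge\min\{\lambda\beta/2,\ b/16\}\,N^{-1/3}.
\]
\end{itemize}
\end{theorem}

Both models are guessing games with two tags $o$ and $\star$ at distance $1$. We take $\sY=\{-1,0,1\}$ with blank symbol $0$, and
\[
R(\mu)(\{\pm1\})=\mu(\pm1,\star),\qquad R(\mu)(\{0\})=1-\mu(\sS_\star),\qquad\text{where }\sS_\star=\{\pm1\}\times\{\star\}.
\]
In the $N$-agent game, each agent samples a uniformly random member of the population, without learning its identity. It sees that member's bit if the member has chosen $\star$, and sees $0$ otherwise.

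\begin{lemma}\label{lem:sine}
Suppose the agents other than $i$ choose $\star$ with probabilities whose sum is $k$. Then Agent~$i$ has a shared policy that chooses $\star$ and guesses wrongly with probability at most
\[
\frac12-\frac3{16\sqrt{1+k}} .
\]
\end{lemma}

\begin{proof}
Let $n_j$ be the number of agents that sample Agent~$j$. The vector $(n_j)$ is multinomial and is independent of the tags and bits. If Agent~$i$ chooses $\star$, the sum of all reports is
\[
\Sigma=n_i\theta_i+\Sigma',\qquad\Sigma'=\sum_{j\ne i}n_j\theta_j1_{\{e_j=\star\}} .
\]
All joint factorial moments of $(n_j)$ are at most $1$, and $\E\,n_i=1$. Hence $\E\,n_i^3\le5$ and $\E[n_in_j^2]\le2$ for $j\ne i$. Since the bits are independent and centered, $\E[n_i(\Sigma')^2]\le2k$.

Let $w=1/(2\sqrt{1+k})$. Agent~$i$ guesses $+1$ with probability $(1+\sin(w\Sigma))/2$. For $x\ge0$ and real $y$, we have $\sin x\cos y\ge x-x^3/6-xy^2/2$. As $\theta_i$ is independent of $(n_i,\Sigma')$, it follows that
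\[
\E[g_i\theta_i]=\E[\theta_i\sin(w\Sigma)]=\E[\sin(wn_i)\cos(w\Sigma')]\ge w-w^3\bigl(\tfrac56+k\bigr)\ge\tfrac34w .
\]
The error probability is $(1-\E[g_i\theta_i])/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
(a) Let $c(o,\mu)=0$ and $c(\star,\mu)=c_1$, where $c_1\in(0,1]$ is small enough that
\[
\exp(\lambda\beta c_1)(1+5b/16)\le1+3b/8 .
\]
By \eqref{eq:guessmf}, the equilibrium policies are those that choose $o$ almost surely, and they all generate the same flow. When every agent uses such a policy, all reports are blank and $W_i=1+b/2$. By Lemma~\ref{lem:sine} with $k=0$, a deviation costs at most $1+3b/8$.

(b) Let $c(\star,\mu)=0$ and $c(o,\mu)=\mu(\sS_\star)$. Let $\bmu^*$ be the flow generated by the constant action $(o,+1)$. Since $\mu_1^*(\sS_\star)=0$, every policy is optimal for $\bmu^*$ by \eqref{eq:guessmf}. Thus $\bmu^*$ is an equilibrium flow.

Consider a profile with $\E\,\dbl(d_1,\mu_1^*)\le1/2$. Then $\E\,d_1(\sS_\star)\le1/2$, so some Agent~$i$ chooses $o$ with probability at least $1/2$. Let $k$ be the expected number of other agents that choose $\star$. Given $e_i=o$, the bit $\theta_i$ is independent of the seeds and reports, and hence of $(g_i,d_1(\sS_\star))$. The conditional cost of Agent~$i$ is therefore
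\[
\bigl(1+\tfrac b2\bigr)\,\E\bigl[\exp(\lambda\beta d_1(\sS_\star))\,\big|\,e_i=o\bigr]\ge1+\frac b2+\frac{\lambda\beta k}N .
\]
Let Agent~$i$ keep its policy when that policy chooses $\star$, and otherwise switch to the policy of Lemma~\ref{lem:sine}. After a switch, its conditional cost is at most $1+b/2-3b/(16\sqrt{1+k})$. The other agents cannot prevent this, since only their time-zero actions affect the reports. Hence
\[
\Gamma_N\ge\frac12\Bigl(\frac{\lambda\beta k}N+\frac{3b}{16\sqrt{1+k}}\Bigr).
\]
If $k\ge N^{2/3}$, the first term gives $\Gamma_N\ge\frac{\lambda\beta}2N^{-1/3}$. Otherwise $1+k\le2N^{2/3}$, and the second term gives $\Gamma_N\ge\frac b{16}N^{-1/3}$.
\end{proof}

\begin{remark}
Part (b) concerns a prescribed equilibrium, as does Theorem~\ref{thm:rate}. The second model has another equilibrium, in which every agent chooses $\star$, and the lower bound says nothing about profiles close to that one.
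\end{remark}

\section{Conclusion}\label{sec:conc}

This paper has examined whether the approximation theorem for partially observed risk-sensitive mean-field games extends to shared observations. Under the continuity assumptions of \cite{SBR20}, it does not, because an agent can use the population to observe itself. Among concave moduli of continuity for the transition kernel, exactly the Lipschitz ones guarantee that every mean-field equilibrium flow can be implemented, and even then the equilibrium policy may have to be perturbed. For finite Lipschitz models with a fixed horizon $T\ge3$, the worst-case Nash error for a prescribed equilibrium has order $N^{-1/3}$. We have not addressed the converse problem of describing all limits of approximate Nash equilibria under Lipschitz coupling.

\section{Appendix}

\subsection{When the Unperturbed Policy Suffices}\label{app:hellinger}

Let $H^2(P,P')=1-\int\sqrt{dP\,dP'}$ be the squared Hellinger distance. Define $\omega_H$ as $\omega_q$ was defined, with $H^2$ in place of total variation. We use the standard inequalities
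\[
H^2(P,P')\le\|P-P'\|,\qquad\Bigl\|\bigotimes_jP_j-\bigotimes_jP_j'\Bigr\|^2\le2\sum_jH^2(P_j,P_j').
\]

\begin{proposition}
If Assumption~\ref{as} holds and $\omega_H(r)=o(r)$ as $r\to0$, then $(\pi^*,\ldots,\pi^*)$ implements $\bmu^*$ for every mean-field equilibrium $(\pi^*,\bmu^*)$.
\end{proposition}

\begin{proof}
Let Agent~$1$ use a shared policy $\sigma$ while the others use $\pi^*$. Define an auxiliary system by two changes. The transitions of Agent~$1$ use $\mu_t^*$. Those of the other agents use the empirical measure in which the atom of Agent~$1$ has been moved to a fixed point of $\sS$.

In the auxiliary system, Agents $2,\ldots,N$ are unaffected by Agent~$1$ and independent of its seed and noise. Given their trajectories, $\sigma$ is a local policy. Hence $\E\,G(X_1,U_1)\ge J^*$ in that system.

Couple the two systems maximally at each transition. While they agree, they separate at step $t$ with conditional probability at most $\omega_q(r_t)+\sqrt{2N\omega_H(2/N)}$. Together with \eqref{eq:freeze}, this gives
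\[
W_1(\sigma,\pi^*,\ldots,\pi^*)\ge J^*-(1+\lambda)M\cE(N,1)-MT\sqrt{2N\omega_H(2/N)} .
\]
The claim follows from \eqref{eq:local} and Lemma~\ref{lem:chaos}(b).
\end{proof}

In the Gaussian example of \cite[Section~8]{SBR20}, the drift is Lipschitz in the mean-field term, and the variance is independent of that term and bounded away from zero. Thus $\omega_H(r)=O(r^2)$, and the proposition applies. In Theorem~\ref{thm:example}(a), we have $\omega_H(r)\le\omega_q(r)\le r$. Hence $o(r)$ cannot be replaced by $O(r)$.

\subsection{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

If $\sA$ is finite, take $\sF=\sA$. Suppose then that $\omega_q(r)\le Lr$. For each $k$, choose a finite set $\sF_k\subset\sD$ and a Borel map $\chi_k:\sA\to\sF_k$ that moves no point by more than $1/k$. Take arbitrary population sizes $N_k$, shared policies $\sigma_k$ of Agent~$1$, and local policies of the other agents. Let $\sigma_k'$ be the shared policy obtained by applying $\chi_k$ to the output of $\sigma_k$. It suffices to show that the costs of $\sigma_k$ and $\sigma_k'$ differ by $o(1)$ as $k\to\infty$. Since the sequences are arbitrary, this gives the required uniformity.

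We use the following elementary fact.
\begin{itemize}
\item[($*$)] Let $\Phi$ be a continuous map between separable metric spaces. If the random elements $\Xi_k$ are tight and the distance between $\Xi_k$ and $\Xi_k'$ tends to zero in probability, then so does the distance between $\Phi(\Xi_k)$ and $\Phi(\Xi_k')$.
\end{itemize}
Indeed, for every compact set and every $\varepsilon>0$, there is $\delta>0$ such that $\Phi$ changes by less than $\varepsilon$ between a point of that set and any point within distance $\delta$ of it.

By Assumption~\ref{as}(e), $\E\,v(s_i(t))\le\alpha^t\kappa_0(v)$ under every profile, and the same bound holds for $\E\,d_t(v)$. For each $C$, the sets $\{v\le C\}$ and $\{\mu:\mu(v)\le C\}$ are compact. Hence the triples $(s_1(t),u_1(t),d_t)$ are tight, uniformly over $N$ and over profiles.

We couple the games under $\sigma_k$ and $\sigma_k'$, marking the second with primes. They have the same seeds, initial states and initial observations. Let $B_t$ be the event that, up to and including time $t$, Agents $2,\ldots,N_k$ have the same states in both games and all agents have the same observations. On $B_t$, the other agents also take the same actions up to time $t$, and $u_1'(t)=\chi_k(u_1(t))$. Put $\rho_t=\rho(s_1(t),s_1'(t))\wedge2$. We construct the coupling by induction so that
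\begin{equation}\label{eq:induct}
\PP(B_t)\to1\quad\text{and}\quad\E\,\rho_t\to0\qquad\text{as }k\to\infty .
\end{equation}

This holds for $t=0$. Suppose it holds for $t$. On $B_t$, we have $\dbl(d_t,d_t')\le\rho_t/N_k$. Couple the next states of each agent $j\ge2$ maximally, independently across agents, and use the same observation whenever the two states agree. On $B_t$, the conditional probability that at least one of these agents separates is at most
\[
(N_k-1)\,\omega_q(\rho_t/N_k)\le L\rho_t ,
\]
whose expectation tends to zero.

For Agent~$1$, the distance between $(s_1(t),u_1(t),d_t)$ and $(s_1'(t),u_1'(t),d_t')$ tends to zero in probability. The Wasserstein distance for the bounded metric $\rho\wedge2$ metrizes weak convergence, and optimal couplings for it can be chosen measurably \cite[Theorem~6.9 and Corollary~5.22]{Vil09}. Use such a coupling for the next states of Agent~$1$, conditionally independently of the other agents. Applying ($*$) to $q$ gives $\E\,\rho_{t+1}\to0$. Then couple the two observations of Agent~$1$ maximally. Applying ($*$) to $l$, whose range is separable in total variation, shows that they agree with probability tending to one. This proves \eqref{eq:induct} for $t+1$.

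Finally, apply ($*$) to $m$. At each time, the one-stage costs of Agent~$1$ in the two games differ by $o(1)$ in probability. They are bounded, so the values of $W_1$ differ by $o(1)$. \qed

\begin{thebibliography}{99}

\bibitem{BDK07} L. Backstrom, C. Dwork, J. Kleinberg: Wherefore art thou R3579X? Anonymized social networks, hidden patterns, and structural steganography. In: Proc. 16th International World Wide Web Conference (2007)

\bibitem{BBGN19} B. Balle, J. Bell, A. Gasc\'on, K. Nissim: The privacy blanket of the shuffle model. In: Advances in Cryptology, CRYPTO (2019). arXiv:1903.02837

\bibitem{CDZ26} L. Campi, L. Di Persio, L. Zorzi: Trembling-hand perfection in mean field games. arXiv:2609.05083 (2026)

\bibitem{CF18} L. Campi, M. Fischer: $N$-player games and mean-field games with absorption. Ann. Appl. Probab. \textbf{28}, 2188--2242 (2018)

\bibitem{CD18} R. Carmona, F. Delarue: Probabilistic Theory of Mean Field Games with Applications II. Springer (2018)

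\bibitem{CNW25} T. Chen, T. Nie, Z. Wu: Indefinite linear-quadratic partially observed mean-field game. arXiv:2508.01568 (2025)

\bibitem{CJ23} Z. Cheng, S. Jaimungal: Risk-averse mean field games: exploitability and non-asymptotic analysis. arXiv:2301.06930 (2023)

\bibitem{Dud02} R.M. Dudley: Real Analysis and Probability. Cambridge University Press (2002)

\bibitem{FC21} D. Firoozi, P.E. Caines: $\epsilon$-Nash equilibria for major minor LQG mean field games with partial observations of all agents. arXiv:1810.04369 (2018)

\bibitem{HCM07} M. Huang, P.E. Caines, R.P. Malham\'e: Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized $\varepsilon$-Nash equilibria. IEEE Trans. Automat. Control \textbf{52}, 1560--1571 (2007)

\bibitem{HMC06} M. Huang, R.P. Malham\'e, P.E. Caines: Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. Commun. Inf. Syst. \textbf{6}, 221--252 (2006)

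\bibitem{Kal04} E. Kalai: Large robust games. Econometrica \textbf{72}, 1631--1665 (2004)

\bibitem{LL07} J.-M. Lasry, P.-L. Lions: Mean field games. Jpn. J. Math. \textbf{2}, 229--260 (2007)

\bibitem{LP95} D.K. Levine, W. Pesendorfer: When are agents negligible? Amer. Econ. Rev. \textbf{85}, 1160--1170 (1995)

\bibitem{SBR19} N. Saldi, T. Ba\c{s}ar, M. Raginsky: Approximate Nash equilibria in partially observed stochastic games with mean-field interactions. Math. Oper. Res. \textbf{44}, 1006--1033 (2019). arXiv:1705.02036

\bibitem{SBR20} N. Saldi, T. Ba\c{s}ar, M. Raginsky: Partially observed discrete-time risk-sensitive mean field games. arXiv:2003.11987 (2020)

\bibitem{Sel75} R. Selten: Reexamination of the perfectness concept for equilibrium points in extensive games. Internat. J. Game Theory \textbf{4}, 25--55 (1975)

\bibitem{SC19} N. \c{S}en, P.E. Caines: Mean field game theory for agents with individual-state partial observations. arXiv:1708.07171 (2017)

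\bibitem{Szn91} A.-S. Sznitman: Topics in propagation of chaos. In: \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX, Lecture Notes in Mathematics 1464. Springer (1991)

\bibitem{Vil09} C. Villani: Optimal Transport: Old and New. Springer (2009)

\bibitem{YGH24} B. Yardim, A. Goldman, N. He: When is mean-field reinforcement learning tractable and relevant? In: Proc. AAMAS (2024). arXiv:2402.05757

\end{thebibliography}

\end{document}
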